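\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\spe}{\operatorname{sp}_{\rm e}}

\begin{document}

\begin{center}
{\large\bf Gaps in the generalized spectrum of second order differential operators:
3D problems with measurable coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
For a continuous symmetric tensor $K$, the generalized spectrum of the Dirichlet problem
$\nabla\cdot K\nabla u=\lambda\triangle u$ is the interval $[a,b]$ spanned by the eigenvalues of $K$.
Jumps of $K$ can open gaps in this interval. We bound the gaps on any bounded three-dimensional
domain and for any bounded measurable real symmetric $K$. No gap of the essential spectrum is longer
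than $\frac23(b-a)$. If $K$ is scalar and takes two values, the essential spectrum meets the closed
middle third of $[a,b]$, however rough the interface is. The proof rests on a topological obstruction
of order two. A gap of the spectrum that ends at $a$ or $b$ is at most $\frac12(b-a)$ long, and this
bound is attained. The optimal constant for arbitrary gaps thus lies between $\frac12$ and $\frac23$.

\section{Introduction}

Preconditioning $\nabla\cdot K\nabla$ by the Laplacian gives a bounded self-adjoint operator whose
spectrum is tied to the values of $K$. This was shown for scalar coefficients in~\cite{NTH} and for
finite element matrices in~\cite{GMNS}. For a continuous symmetric tensor, the spectrum is the whole
interval $[a,b]$ between the smallest and the largest eigenvalue that $K$ attains. This convex hull
formula comes from~\cite{GNS,NS} in two dimensions, with one step of the proof corrected in~\cite{BNS},
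and from Pultarov\'a~\cite{P} in three dimensions (3D). One of the questions left open in~\cite{P}
concerns piecewise constant $K$. The formula then fails, since a plane interface can leave only three
points in the spectrum. In this paper, we limit how badly it can fail in 3D. For every bounded
measurable symmetric $K$, each point of $[a,b]$ is within $\frac13(b-a)$ of the essential spectrum.
The plane interface shows that $\frac13$ cannot be replaced by a number below $\frac14$.

Earlier work on jumps mostly treats scalar coefficients with two values. The preconditioned operator
is then a variational form of the Neumann--Poincar\'e operator of the interface~\cite{KPS,BZ}, and its
essential spectrum describes the critical contrasts of sign-changing transmission
problems~\cite{BCC}. A smooth piece of interface puts the midpoint $\frac12(a+b)$ into the essential
spectrum, and corners produce intervals around it~\cite{PP,BZ}. Self-similar chains of inclusions are
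studied in~\cite{Ruiz}. For $C^{1,\alpha}$ inclusions in $\R^3$, Colbrook and Sadeghi~\cite{CS}
proved that some nontrivial eigenvalue is at least $\frac16(b-a)$ away from the midpoint. We prove that
some point of the essential spectrum is at most that far away. This is new for sets with no regular
piece of boundary, where test functions cannot be fitted to an interface. The closest result we know
for arbitrary sets is the lower bound for commutators of singular integrals by the BMO
norm~\cite{U}. In the whole space it excludes gaps of nearly full length, with an unspecified constant.

The next section fixes the notation and states the results, Theorems~\ref{t1} and~\ref{t2}. Its second
subsection contains the proof of the general bound, which consists of
Lemmas~\ref{reduce}--\ref{third}. The third subsection treats gaps at the ends of $[a,b]$ in
Lemmas~\ref{end} and~\ref{flat}. Consequences and open questions are collected in the last section.

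\section{Gaps in the spectrum}

\subsection{Notation}

Throughout, $\Omega\subset\R^3$ is bounded, open, and connected, and
$K:\Omega\to\R^{3\times3}$ is symmetric, measurable, and essentially bounded. We denote the
eigenvalues of $K(x)$ by $\kappa_1(x)\le\kappa_2(x)\le\kappa_3(x)$ and put
\[
a=\operatorname*{ess\,inf}_\Omega\kappa_1,\qquad b=\operatorname*{ess\,sup}_\Omega\kappa_3 .
\]
The operators $\mathcal L,\mathcal A:H_0^1(\Omega)\to H^{-1}(\Omega)$ are given by
\[
\langle\mathcal Lu,v\rangle=\int_\Omega\nabla u\cdot\nabla v,\qquad
\langle\mathcal Au,v\rangle=\int_\Omega K\nabla u\cdot\nabla v .
\]
The operator $T_K=\mathcal L^{-1}\mathcal A$ is self-adjoint for the inner product
$(u,v)_{\mathcal L}=\langle\mathcal Lu,v\rangle$, and its spectrum $\spec(T_K)$ lies in $[a,b]$.
A number $\lambda$ belongs to $\spec(T_K)$ if and only if $(T_K-\lambda)u_n\to0$ for some unit vectors
$u_n$. It belongs to the essential spectrum $\spe(T_K)$ if and only if these vectors can be chosen to
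tend weakly to zero. For a measurable set $E\subset\Omega$ with characteristic function $\chi_E$, we
write $T_E$ for the operator with $K=\chi_EI$. We call $E$ {\it nontrivial} if $0<|E|<|\Omega|$.

Spaces are real unless stated otherwise, and functions on $\Omega$ are extended by zero. The symbol
$\|\cdot\|$ is the norm of $L^2(\R^3)$ or an operator norm, and $B(y,r)$ is an open ball. Let
$R_j=\partial_j(-\triangle)^{-1/2}$ be the Riesz transforms. They commute, $R_j^*=-R_j$, and
$\sum_jR_j^*R_j=I$. Thus $R=(R_1,R_2,R_3)^T$ maps $L^2(\R^3)$ isometrically onto the curl-free fields in
$L^2(\R^3;\R^3)$. The orthogonal projection $P=RR^*$ onto these fields has the Fourier symbol
$\xi\xi^T/|\xi|^2$. If $P_\Omega$ is the orthogonal projection onto $\nabla H_0^1(\Omega)$, then
\begin{equation}\label{proj}
\nabla T_Ku=P_\Omega K\nabla u,\qquad P_\Omega=P_\Omega P=PP_\Omega .
\end{equation}

Under these assumptions on $\Omega$ and $K$, our results are the following.

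\begin{thm}\label{t1}
The points $a$ and $b$ belong to $\spe(T_K)$. If $a\le\alpha<\beta\le b$ and $(\alpha,\beta)$ contains
no point of $\spe(T_K)$, then
\begin{equation}\label{main}
\beta-\alpha\le2\max\{\alpha-a,\;b-\beta\},
\end{equation}
and in particular $\beta-\alpha\le\frac23(b-a)$. If $a<b$ and $K$ takes only the values $aI$ and $bI$, then
\[
\spe(T_K)\cap\Big[\frac{2a+b}3,\frac{a+2b}3\Big]\ne\emptyset .
\]
\end{thm}
\begin{proof}
The first claim follows from Lemma~\ref{reduce}(i), because $\spe(T_K)$ is closed. If~\eqref{main}
fails, the numbers in Lemma~\ref{reduce}(ii) satisfy $s<\frac13$ and $t>\frac23$, which contradicts
Lemma~\ref{third}. The maximum in~\eqref{main} is at most $(b-a)-(\beta-\alpha)$, which gives the
constant $\frac23$. In the two-valued case, $T_K=a+(b-a)T_E$ with $E$ nontrivial, and
Lemma~\ref{third} applies directly.
\end{proof}

\begin{thm}\label{t2}
If $a<b$, then $\spec(T_K)$ meets both $(a,\frac{a+b}2]$ and $[\frac{a+b}2,b)$. This is optimal:
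for any $a<b$ there are $\Omega$ and a two-valued scalar $K$ with
$\spec(T_K)=\spe(T_K)=\{a,\frac{a+b}2,b\}$.
\end{thm}
\begin{proof}
If the spectrum misses $(a,\frac{a+b}2]$, it misses $(a,\beta)$ for some $\beta\in(\frac{a+b}2,b]$.
Lemma~\ref{reduce}(ii) then holds with $s=0$ and $t>\frac12$, which contradicts Lemma~\ref{end}. For the
other interval, replace $K$ by $-K$. The example is given by Lemma~\ref{flat}.
\end{proof}

\subsection{Proof of the general bound}

We start by reducing tensors to characteristic functions. Part~(i) of the first lemma is the
localization argument of~\cite{NTH,GNS,P}, carried out at Lebesgue points.

\begin{lem}\label{reduce}
{\rm(i)} For almost every $x\in\Omega$ we have $[\kappa_1(x),\kappa_3(x)]\subset\spe(T_K)$.

{\rm(ii)} Let $a\le\alpha<\beta\le b$ and $(\alpha,\beta)\cap\spe(T_K)=\emptyset$. Then
$E=\{x\in\Omega;\,\kappa_1(x)\ge\beta\}$ is nontrivial, and $\spe(T_E)$ contains no $\lambda$ with
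\[
s:=\frac{\alpha-a}{\beta-a}<\lambda<\frac{\beta-\alpha}{b-\alpha}=:t .
\]
The same holds with $\spec$ in place of $\spe$ in both the assumption and the conclusion.
\end{lem}
\begin{proof}
(i) Let $y$ be a Lebesgue point of $K$, $\lambda\in[\kappa_1(y),\kappa_3(y)]$, and $\varepsilon>0$. On
gradients, $P(K(y)-\lambda)$ acts as the Fourier multiplier $\xi\cdot K(y)\xi/|\xi|^2-\lambda$, which
vanishes on some line. Hence there is $v\in C_c^\infty(\R^3)$ with $\|\nabla v\|=1$ and
$\|P(K(y)-\lambda)\nabla v\|<\varepsilon$. For small $r$, the functions $v_r(x)=r^{-1/2}v((x-y)/r)$ are
unit vectors in $H_0^1(\Omega)$, and they tend weakly to zero as $r\to0$. By~\eqref{proj},
\[
\|(T_K-\lambda)v_r\|_{\mathcal L}\le\varepsilon+\|(K-K(y))\nabla v_r\|=\varepsilon+o(1).
\]
Since $\varepsilon$ is arbitrary, $\lambda\in\spe(T_K)$.

(ii) By (i), $\kappa_3\le\alpha$ almost everywhere in $\Omega\setminus E$. Thus $|E|=0$ would give
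$b\le\alpha$, while $|E|=|\Omega|$ would give $a\ge\beta$. So $E$ is nontrivial. Moreover,
\begin{equation}\label{order}
a+(\beta-a)T_E\;\le\;T_K\;\le\;\alpha+(b-\alpha)T_E .
\end{equation}
Suppose that $s<\lambda<t$ and $(T_E-\lambda)u_n\to0$, where the unit vectors $u_n$ tend weakly to
zero. Split $u_n=u_n^-+u_n^+$ by the spectral projections of $T_K$ for $[a,\frac{\alpha+\beta}2]$ and
$(\frac{\alpha+\beta}2,b]$. The spectral projection of any compact subinterval of $(\alpha,\beta)$ has
finite rank. Therefore
\[
(T_Ku_n^-,u_n^-)_{\mathcal L}\le\alpha\|u_n^-\|_{\mathcal L}^2+o(1),\qquad
(T_Ku_n^+,u_n^+)_{\mathcal L}\ge\beta\|u_n^+\|_{\mathcal L}^2-o(1).
\]
By~\eqref{order}, these inequalities also hold with $T_E,s,t$ in place of $T_K,\alpha,\beta$. The mixed
terms in the following product cancel, so
\[
\big((T_E-\lambda)u_n,\;u_n^+-u_n^-\big)_{\mathcal L}\ge\min\{t-\lambda,\lambda-s\}-o(1),
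\]
a contradiction. If $(\alpha,\beta)$ misses the whole spectrum of $T_K$, the terms $o(1)$ are absent
and weak convergence is not needed.
\end{proof}

We shall show that a wide gap of $T_E$ would allow us to contract a loop of operators that cannot be
contracted. The loop is built from quaternions.

Let $\HH$ be the quaternions, with imaginary units $e_1,e_2,e_3$ and the Euclidean inner product
$\langle\cdot,\cdot\rangle$. We identify $x\in\R^3$ with $\sum_jx_je_j$ and regard $X=L^2(\R^3;\HH)$ as a
real Hilbert space. Operators on $L^2(\R^3)$ act on $X$ componentwise, and a quaternion written as an
operator acts by multiplication from the left. For $\theta\in[0,\pi]$ put
\[
F=\sum_{j=1}^3e_jR_j,\qquad \rho_\theta=\cos\theta+e_1\sin\theta,\qquad
F_\theta=\rho_\theta F\rho_\theta^{-1}.
\]
The operator $F$ is the sign of the Dirac operator. We have $F_\theta=F_\theta^*=F_\theta^{-1}$, and
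$F_\pi=F_0=F$ because $\rho_\pi=-1$.

For a bounded function $\gamma:\R^3\to\HH$, let $M_\gamma\psi=\psi\gamma$. This multiplication from
the right commutes with $e_j$ and $\rho_\theta$. We use the classical fact that the commutator
$[R_j,\phi]$ is compact on $L^2(\R^3)$ if $\phi$ is continuous and vanishes at infinity~\cite{U}. Hence
$[R_j,M_\gamma]$ is compact if $\gamma$ is continuous and has a limit at infinity.

Let $GL_c$ be the group of invertible operators on $X$ that differ from $I$ by a compact operator, with
the norm topology. A {\it loop} is a continuous map $[0,\pi]\to GL_c$ with equal end values. It is
{\it contractible} if it is homotopic, through loops, to a constant loop. Every loop sufficiently close
to a given one is homotopic to it by linear interpolation.

The next lemma is an operator version of the sign that a map of degree one acquires under a full
rotation, which goes back to Finkelstein and Rubinstein~\cite{FR}. Its first step computes the parity
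of the index of a pair of projections in the sense of~\cite{ASS}.

\begin{lem}\label{loop}
There is a continuous $\gamma:\R^3\to\HH$ with $|\gamma|=1$ everywhere and $\gamma=1$ outside $B(0,1)$
such that, for $g=M_\gamma$, the loop $\theta\mapsto g^*F_\theta gF_\theta$ is not contractible.
\end{lem}
\begin{proof}
It suffices to show that the loop is not contractible for
\[
\gamma(x)=(x+1)(x-1)^{-1}.
\]
Indeed, this function has modulus one and tends to $1$ at infinity. It is therefore a uniform limit of
continuous functions of modulus one that equal $1$ outside a ball. The radius of the ball is
irrelevant, since $F_\theta$ commutes with dilations.

The operator $G=g^*FgF$ is orthogonal, $G-I=g^*[F,g]F$ is compact, and our loop is
$\rho_\theta G\rho_\theta^{-1}$.

{\it Step 1: $\ker(G+I)$ has dimension one.} This space equals $\ker(Fg+gF)$ and is invariant under
$F$. It is thus the direct sum of the spaces
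\[
N_\epsilon=\{\psi\in X;\;F\psi=\epsilon\psi,\;Fg\psi=-\epsilon g\psi\},\qquad\epsilon=\pm1 .
\]
Let $\psi\in N_\epsilon$ and $w=\psi-g\psi$. From $(g\psi)(x-1)=\psi(x+1)$ we get $wx=-(\psi+g\psi)$,
where all products are quaternion products. Hence
\begin{equation}\label{weq}
Fw+\epsilon\,wx=0 .
\end{equation}
Conversely, let $w\in X$ solve~\eqref{weq} and put $\psi=\frac12(w-wx)$. Then
$\psi=\frac12(w+\epsilon Fw)$ and $g\psi=-\frac12(w+wx)=-\frac12(w-\epsilon Fw)$, so
$\psi\in N_\epsilon$. The two maps are inverse to each other, and it remains to solve~\eqref{weq}.

Take the Fourier transform of the four real components of $w$ and write $\hat w=v'+iv''$ with
$\HH$-valued $v',v''$. Since $|x|w\in L^2$ by~\eqref{weq}, both lie in $H^1(\R^3;\HH)$. The transform
turns $R_k$ into $i\nu_k$, where $\nu=\xi/|\xi|$, and $x_k$ into $i\partial_k$. So~\eqref{weq} says that
$v'$ and $v''$ solve
\begin{equation}\label{veq}
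\sum_k(\partial_kv)e_k=-\epsilon\,\nu v .
\end{equation}
The integrations by parts below are justified by Hardy's inequality and the density of
$C_c^\infty(\R^3\setminus\{0\})$ in $H^1(\R^3)$. In the squared norm of the left-hand side of~\eqref{veq}
the mixed terms cancel, so $\|\nabla v\|=\|v\|$. Next, take the inner product of~\eqref{veq} with
$\nu v$. The map $z\mapsto\nu ze_k$ is symmetric on $\HH$, and thus
\[
-\epsilon\|v\|^2=-\sum_k\int\langle\nu(\partial_kv)e_k,v\rangle
=\frac12\sum_k\int\langle(\partial_k\nu)ve_k,v\rangle .
\]
If $\nu,t_1,t_2$ is an orthonormal basis of $\R^3$, then
$\sum_k(\partial_k\nu)ze_k=(t_1zt_1+t_2zt_2)/|\xi|$. The map $z\mapsto t_1zt_1+t_2zt_2$ sends
$1,\nu,t_1,t_2$ to $-2,2\nu,0,0$, so its norm is $2$. It follows that $\|v\|^2\le\int|v|^2/|\xi|$.
Completing the square as for the ground state of the hydrogen atom, we obtain
\[
\sum_k\|\partial_kv+\nu_kv\|^2=\|\nabla v\|^2+\|v\|^2-2\int\frac{|v|^2}{|\xi|}\le0 .
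\]
Hence $v=c\exp(-|\xi|)$ with $c\in\HH$. Such a function solves~\eqref{veq} exactly when
$c\nu=\epsilon\nu c$ for all $\nu$. This means $c\in\R$ for $\epsilon=1$ and $c=0$ for $\epsilon=-1$.
Finally, $\exp(-|\xi|)$ is the transform of a real function, so $v''=0$. Therefore $\dim N_1=1$ and
$N_{-1}=\{0\}$.

{\it Step 2: deformation to a rotation.} Let the unit vector $\psi_0$ span $\ker(G+I)$, and let
$\Sigma$ be the reflection $\psi\mapsto\psi-2(\psi,\psi_0)\psi_0$. On $\psi_0^\perp$ the operator $G$ is
orthogonal and does not have the eigenvalue $-1$. So the operators $(1-t)G+t\Sigma$, $t\in[0,1]$, are
injective, and by the Fredholm alternative they lie in $GL_c$. Conjugating them by $\rho_\theta$ shows
that our loop is homotopic to $\rho_\theta\Sigma\rho_\theta^{-1}$. This is the reflection along
$\cos\theta\,\psi_0+\sin\theta\,e_1\psi_0$. Consequently, $\rho_\theta\Sigma\rho_\theta^{-1}\Sigma$ is
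the rotation by the angle $2\theta$ in the plane spanned by the orthonormal vectors $\psi_0$ and
$e_1\psi_0$. It makes one full turn.

Suppose that a homotopy $Z$ in $GL_c$ contracts this turn. The operators $Z-I$ form a norm compact set
of compact operators. Hence there is an orthogonal projection $\Pi$ of finite rank $N\ge3$, whose range
contains the plane, such that all the operators $I+\Pi(Z-I)\Pi$ are invertible. Their restrictions to
the range of $\Pi$ contract the full turn in $GL_N(\R)$. This is impossible, because the full turn
generates $\pi_1(GL_N^+(\R))=\pi_1(SO(N))=\mathbb Z_2$.
\end{proof}

For the rest of this subsection we fix $\gamma$ and $g$ from Lemma~\ref{loop} and a nontrivial set $E$,
and we write $\chi=\chi_E$. Let $x^0\in\Omega$ be a density point of $\Omega\setminus E$, and let
$x^1\in\Omega$ be a density point of $E$. We need two constructions.

The first one is taken from analytic $K$-homology~\cite{HR}. Let $\mathfrak D$ be the algebra of
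bounded operators on $X$ whose commutator with every $\phi\in C_c(\Omega)$ is compact. We write
$Z\sim Z'$ if $(Z-Z')\phi$ and $\phi(Z-Z')$ are compact for every such $\phi$. On $\mathfrak D$ this
relation respects sums, products, adjoints, and norm limits. By polynomial approximation,
$Z\sim Z'$ implies $f(Z)\sim f(Z')$ for self-adjoint $Z,Z'\in\mathfrak D$ and continuous real $f$.

The second one is a blow-up. Let $\mathfrak A\subset\mathfrak D$ be the norm closed algebra generated by
$\chi$, $R_j$, and $e_j$, $j=1,2,3$. It contains $I$ and is closed under adjoints, and $[Z,g]$ is
compact for every $Z\in\mathfrak A$. Put
\[
(V_{y,r}\psi)(x)=r^{-3/2}\psi\Big(\frac{x-y}r\Big),\qquad Z_{y,r}=V_{y,r}^*ZV_{y,r}.
\]
This conjugation leaves $R_j$ and $e_j$ unchanged. For $m\in\{0,1\}$, the operators $\chi_{x^m,r}$
tend strongly to $mI$ as $r\to0$. So for each $Z\in\mathfrak A$, the operators $Z_{x^m,r}$ have a strong
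limit $Z^{(m)}$, obtained by replacing $\chi$ with $m$. The map $Z\mapsto Z^{(m)}$ does not increase
norms, and it respects sums, products, adjoints, and hence continuous functions of self-adjoint
operators. Moreover,
\begin{equation}\label{comm}
\lim_{r\to0}\big\|[Z_{x^m,r},g]-[Z^{(m)},g]\big\|=0,\qquad Z\in\mathfrak A .
\end{equation}
For the generators, the difference in~\eqref{comm} is zero. The property passes to products by the rule
$[ZZ',g]=Z[Z',g]+[Z,g]Z'$, since multiplication by a compact operator turns strong convergence of a
bounded family and of its adjoints into norm convergence. It also passes to sums and norm limits.

\begin{lem}\label{obstruct}
There is no norm continuous family $U_\theta\in\mathfrak A$, $\theta\in[0,\pi]$, such that
\[
U_\pi=U_0,\qquad U_\theta^*U_\theta\sim I,\qquad U_\theta U_\theta^*\sim I,\qquad
U_\theta^{(0)}=F,\qquad U_\theta^{(1)}=F_\theta .
\]
\end{lem}
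\begin{proof}
Suppose that such a family exists. Join $x^0$ to $x^1$ by a path $\Gamma\subset\Omega$, and take
$\phi\in C_c(\Omega)$ equal to one near $\Gamma$. For a compact operator $Z$ we have
$\sup_y\|Z\chi_{B(y,r)}\|\to0$ as $r\to0$, by approximation with operators of finite rank. This
convergence is uniform on norm compact sets of compact operators. Applying it to
$(U_\theta^*U_\theta-I)\phi$ and $(U_\theta U_\theta^*-I)\phi$ gives
\begin{equation}\label{small}
\lim_{r\to0}\;\sup_{\theta,\;y\in\Gamma}\Big(\|(U_\theta^*U_\theta-I)\chi_{B(y,r)}\|
+\|(U_\theta U_\theta^*-I)\chi_{B(y,r)}\|\Big)=0 .
\end{equation}
By taking adjoints, the same holds with $\chi_{B(y,r)}$ on the left.

For $y\in\Gamma$ let $h=V_{y,r}gV_{y,r}^*$, the multiplication from the right by $\gamma((x-y)/r)$.
It is orthogonal, and $h-I=\chi_{B(y,r)}(h-I)=(h-I)\chi_{B(y,r)}$. Define
\[
W=I+U_\theta(h-I)U_\theta^* .
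\]
Since $(h^*-I)+(h-I)=-(h^*-I)(h-I)$, we have
\[
W^*W-I=U_\theta(h^*-I)(U_\theta^*U_\theta-I)(h-I)U_\theta^* .
\]
Exchanging $h$ and $h^*$ gives $WW^*-I$. By~\eqref{small}, if $r$ is small, then $W$ is invertible for
all $\theta$ and all $y\in\Gamma$. Furthermore,
\begin{equation}\label{hW}
h^*W=I+h^*[U_\theta,h]U_\theta^*+h^*(h-I)(U_\theta U_\theta^*-I),
\end{equation}
and the last two terms are compact. Thus $\theta\mapsto h^*W$ is a loop in $GL_c$. For fixed $r$ it
depends continuously on $y$, because $\gamma$ is uniformly continuous. So the loops at $y=x^0$ and
$y=x^1$ are homotopic for every small $r$.

Now take $y=x^m$ and conjugate~\eqref{hW} by $V_{y,r}$, which does not affect contractibility.
By~\eqref{comm} and~\eqref{small}, as $r\to0$,
\[
(h^*W)_{x^m,r}\;\longrightarrow\;I+g^*[U_\theta^{(m)},g]\,U_\theta^{(m)*}
=\begin{cases}g^*FgF,&m=0,\\ g^*F_\theta gF_\theta,&m=1,\end{cases}
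\]
in norm. The convergence is uniform in $\theta$, since the left-hand sides are equicontinuous in
$\theta$. Hence, for small $r$, the loop at $x^0$ is contractible, whereas the loop at $x^1$ is not, by
Lemma~\ref{loop}. This is a contradiction.
\end{proof}

\begin{lem}\label{third}
If $E$ is nontrivial, then $\spe(T_E)\cap[\frac13,\frac23]\ne\emptyset$.
\end{lem}
\begin{proof}
Suppose not. Then there are $0<\sigma<\tau<\frac13$ with
$\spe(T_E)\subset[0,\sigma]\cup[1-\sigma,1]$. We shall construct a family excluded by
Lemma~\ref{obstruct}.

First we pass from $T_E$ to the operator
\[
S=R^*\chi R=\sum_jR_j^*\chi R_j\in\mathfrak A,\qquad 0\le S\le I .
\]
A field in the range of $P-P_\Omega$ is curl-free, and it is divergence-free in $\Omega$. So it is
harmonic in $\Omega$, and interior estimates show that $\phi(P-P_\Omega)$ is compact for
$\phi\in C_c(\Omega)$. Therefore $J=R^*P_\Omega R$ satisfies $J\sim I$, and
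$S\sim JSJ=R^*P_\Omega\chi P_\Omega R$. By~\eqref{proj}, on each of the four components of $X$ the last
operator is orthogonally equivalent to $T_E\oplus0$. A continuous function that vanishes on the
essential spectrum of a self-adjoint operator maps it to a compact operator. Hence
\begin{equation}\label{fS}
f(S)\sim0\quad\text{if $f$ is continuous and vanishes on }[0,\sigma]\cup[1-\sigma,1].
\end{equation}

Choose a continuous $p:[0,1]\to[0,1]$ with $p=1$ on $[0,\sigma]$ and $p=0$ on $[\tau,1]$. Put
\[
Q_0=p(S),\qquad Q_1=p(I-S),\qquad\chi'=1-\chi .
\]
Then $Q_0Q_1=0$, and $Q_0^2+Q_1^2\sim I$ by~\eqref{fS}. The coefficients of $R_j$ in $F_\theta$ are unit
quaternions, so $|F_\theta\psi|^2\le3\sum_j|R_j\psi|^2$ pointwise. Integration over $E$ and over
$\R^3\setminus E$ gives
\[
\|\chi F_\theta\psi\|^2\le3(S\psi,\psi),\qquad\|\chi'F_\theta\psi\|^2\le3((I-S)\psi,\psi).
\]
By the choice of $p$, for all $\theta$ and $\psi$,
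\begin{equation}\label{leak}
\|\chi F_\theta Q_0\psi\|^2\le3\tau\|Q_0\psi\|^2,\qquad
\|\chi'F_\theta Q_1\psi\|^2\le3\tau\|Q_1\psi\|^2 .
\end{equation}
Let $\delta=1-3\tau>0$ and
\[
Y_\theta=\chi F_\theta Q_1+\chi'FQ_0\in\mathfrak A .
\]
Since $F_\theta$ is orthogonal, \eqref{leak} yields
\[
\|Y_\theta\psi\|^2=\|\chi F_\theta Q_1\psi\|^2+\|\chi'FQ_0\psi\|^2
\ge\delta\big(\|Q_0\psi\|^2+\|Q_1\psi\|^2\big),
\]
and therefore
\[
Y_\theta^*Y_\theta\;\sim\;Y_\theta^*Y_\theta+\delta(I-Q_0^2-Q_1^2)\;\ge\;\delta I .
\]
Using $Q_0Q_1=0$, then $Q_0^2+Q_1^2\sim I$, and then~\eqref{leak}, we also get
\begin{align*}
Y_\theta Y_\theta^*&=\chi F_\theta Q_1^2F_\theta\chi+\chi'FQ_0^2F\chi'\\
&\sim(\chi-\chi F_\theta Q_0^2F_\theta\chi)+(\chi'-\chi'FQ_1^2F\chi')
\;\ge\;\delta\chi+\delta\chi'=\delta I .
\end{align*}
Put $\omega(t)=\max\{t,\delta\}^{-1/2}$ and $U_\theta=Y_\theta\,\omega(Y_\theta^*Y_\theta)$. This is a
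norm continuous family in $\mathfrak A$ with $U_\pi=U_0$. The operators $U_\theta^*U_\theta$ and
$U_\theta U_\theta^*$ arise by applying the function $t\,\omega(t)^2$ to $Y_\theta^*Y_\theta$ and
$Y_\theta Y_\theta^*$. This function equals one on $[\delta,\infty)$, so both operators are $\sim I$.
Finally, $S^{(m)}=mI$ gives $Y_\theta^{(0)}=F$ and $Y_\theta^{(1)}=F_\theta$. As $\omega(1)=1$, the
operators $U_\theta$ have the same blow-ups. This contradicts Lemma~\ref{obstruct}.
\end{proof}

\subsection{Proof of the bound at the ends}

The argument for a gap at an end of $[a,b]$ is analytic. It combines Calder\'on's harmonic
exponentials~\cite{C}, Carleman's weights $|x|^{-\tau}$, and the fact that the symbol of $P$ has trace
one. The last fact also underlies the Hashin--Shtrikman bounds and~\cite{CS}.

\begin{lem}\label{end}
If $E$ is nontrivial, then $\spec(T_E)\cap(0,\frac12]\ne\emptyset$.
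\end{lem}
\begin{proof}
Suppose not. Then $\spec(T_E)\subset\{0\}\cup[c^2,1]$ for some $c\in(1/\sqrt2,1]$, so that
$T_E^2\ge c^2T_E$. With $\chi=\chi_E$, this and~\eqref{proj} give
\begin{equation}\label{gap}
c\,\|\chi\nabla u\|\le\|P\chi\nabla u\|,\qquad u\in C_c^\infty(\Omega).
\end{equation}
The inequality extends to complex $u$ by adding its squares for the real and imaginary parts.

{\it Step 1: a weighted estimate.} Given $k\in\R^3$, choose $l\in\R^3$ with $l\perp k$ and $|l|=|k|$,
and put $\zeta=k+il$. Then $|\zeta|=\sqrt2|k|$ and $|\zeta\cdot\xi|\le|k||\xi|$ for $\xi\in\R^3$. Hence
$\|P(w\zeta)\|\le|k|\,\|w\|$ for every scalar function $w$. Take $u=\phi\exp(\zeta\cdot x)$ with real
$\phi\in C_c^\infty(\Omega)$. Then $\chi\nabla u=\chi u\zeta+z$, where
$z=\chi\exp(\zeta\cdot x)\nabla\phi$, and~\eqref{gap} implies
$(\sqrt2c-1)|k|\,\|\chi u\|\le2\|z\|$. Thus
\begin{equation}\label{carl}
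|k|^2\int_E\phi^2\exp(2k\cdot x)\le C\int_E|\nabla\phi|^2\exp(2k\cdot x).
\end{equation}
Here and in Step 2, the constants $C$ depend only on $c$.

{\it Step 2: $E$ does not vanish to infinite order at any point.} Suppose that at some point of
$\Omega$, which we take as the origin, $|E\cap B(0,r)|=O(r^N)$ as $r\to0$ for every $N$. Let $r_0$ be the
distance of this point from $\partial\Omega$. For $j\ge0$ and $\tau\ge256$ put
\[
r_j=2^{-j}r_0,\qquad E_j=\{x\in E;\;r_{j+1}<|x|<r_j\},\qquad A_j=\int_{E_j}|x|^{-2\tau}.
\]
For each $\tau$ we have $A_j\to0$ as $j\to\infty$.

Fix $j\ge1$. Take a smooth $\phi$ with compact support in $\{r_{j+2}<|x|<r_{j-1}\}$ such that
$0\le\phi\le1$, $\phi=1$ for $r_{j+1}\le|x|\le r_j$, and $|\nabla\phi|\le C/r_j$. Fix
$\eta\in C_c^\infty(B(0,1))$ with $\|\eta\|=1$, and put
\[
\ell=r_j/\sqrt\tau,\qquad\eta_y(x)=\ell^{-3/2}\eta((x-y)/\ell).
\]
If $\phi\eta_y\not\equiv0$, then $|y|\le3r_j$, and $|x|\ge r_j/8$ on $B(y,\ell)$. For
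$k=-\tau y/|y|^2$ and $x\in B(y,\ell)$, Taylor's formula gives
\[
\big|-\tau\log|x|+\tau\log|y|-k\cdot(x-y)\big|\le C\tau\ell^2/r_j^2=C .
\]
So in~\eqref{carl}, applied to $\phi\eta_y$ and this $k$, we may replace the weight by $|x|^{-2\tau}$
after enlarging $C$. We use $|k|\ge\tau/(3r_j)$ and integrate over $y$ to obtain
\[
\frac{\tau^2}{r_j^2}\int_E\phi^2|x|^{-2\tau}
\le C\int_E\Big(|\nabla\phi|^2+\frac{\tau}{r_j^2}\,\phi^2\Big)|x|^{-2\tau}.
\]
Hence $\tau A_j\le C(A_{j-1}+A_j+A_{j+1})$. For large $\tau$ it follows that
$2A_j\le A_{j-1}+A_{j+1}$ for all $j\ge1$. A convex sequence that tends to zero is nonincreasing, and so
\[
|E_j|\le r_j^{2\tau}A_j\le r_j^{2\tau}A_0\le(r_j/r_1)^{2\tau}|\Omega| .
\]
Letting $\tau\to\infty$ gives $|E_j|=0$ for $j\ge2$, that is, $|E\cap B(0,r_0/4)|=0$. Consequently, the
points at which $E$ vanishes to infinite order form an open and relatively closed subset of $\Omega$,
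which meets $E$ in a null set. Since $\Omega$ is connected and $|E|>0$, this subset is empty.

{\it Step 3: a point where $E$ is sparse.} Now take a density point of $\Omega\setminus E$ as the
origin, and let $\mu(r)=|E\cap B(0,r)|$. Then $\mu(r)=o(r^3)$. By Step 2, $\mu(r)>0$ and
$\mu(r)/\mu(2r)$ does not tend to zero. Choose $s_n\to0$ such that $\mu(2s_n)/\mu(s_n)$ is bounded, and
put $\chi_n(x)=\chi(s_nx)$. By scaling, for large $n$ inequality~\eqref{gap} holds with $\chi_n$ in place
of $\chi$ and $u\in C_c^\infty(B(0,2))$.

Fix a real $\phi\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$. Then
$\|\chi_n\nabla\phi\|\le C_1\|\chi_n\phi\|$ with $C_1$ independent of $n$. Let
$w_n=\chi_n\phi/\|\chi_n\phi\|$ and $t>0$. The choice $u=\phi\exp(itx_j)$ gives
\[
c\le\big\|P\big(w_n\exp(itx_j)\,e_j\big)\big\|+2C_1/t,\qquad j=1,2,3,
\]
where $e_j$ are the coordinate vectors. With the unitary Fourier transform,
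\[
\sum_{j=1}^3\big\|P\big(w_n\exp(itx_j)\,e_j\big)\big\|^2
=\int\sum_{j=1}^3\frac{(\xi_j+t)^2}{|\xi+te_j|^2}\;|\hat w_n(\xi)|^2\,d\xi .
\]
The sum under the integral is bounded and tends to one as $|\xi|\to\infty$. We have $\|\hat w_n\|=1$,
and $\hat w_n\to0$ uniformly, because $\|w_n\|_{L^1}^2\le\mu(2s_n)/s_n^3\to0$. So the integral tends to
one, and $c\le1/\sqrt3+2C_1/t$. For large $t$ this contradicts $c>1/\sqrt2$.
\end{proof}

The extremal example is the well-known symmetric configuration; see, for example,~\cite{BCC}.

\begin{lem}\label{flat}
Let $\Omega=(-1,1)^3$ and $E=\{x\in\Omega;\,x_1>0\}$. Then $\spec(T_E)=\spe(T_E)=\{0,\frac12,1\}$.
\end{lem}
\begin{proof}
Let $E'=\{x\in\Omega;\,x_1<0\}$. The operator $T_E$ equals $1$ on $H_0^1(E)$ and $0$ on $H_0^1(E')$.
The sum of these spaces consists of the functions with zero trace on $\{x_1=0\}$, and it contains all
functions odd in $x_1$. Its orthogonal complement is therefore infinite-dimensional and consists of
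even functions. This complement is invariant under $T_E$, and
$(T_Eu,v)_{\mathcal L}=\frac12(u,v)_{\mathcal L}$ for even $u$ and $v$.
\end{proof}

\section{Discussion}

Theorems~\ref{t1} and~\ref{t2} show that a fixed part of the convex hull formula of~\cite{P} survives in
3D with no continuity at all. In particular, if $a<b$, the spectrum has at least three points, and
$\{a,\frac{a+b}2,b\}$ is the only possible spectrum with exactly three. The bound also reaches the
discrete problem. For conforming Galerkin spaces that approximate every element of $H_0^1(\Omega)$,
each point of the spectrum is approximated by discrete eigenvalues~\cite{GNS22}. Hence the largest
distance between consecutive discrete eigenvalues is asymptotically at most $\frac23(b-a)$.

Lemma~\ref{third} has two other readings, valid for every nontrivial measurable
$E\subset\Omega\subset\R^3$. First, there is a contrast $\kappa\in[-2,-\frac12]$ for which the operator
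$\nabla\cdot(\chi_E+\kappa\chi_{\Omega\setminus E})\nabla:H_0^1(\Omega)\to H^{-1}(\Omega)$ is not
Fredholm, namely $\kappa=-\lambda/(1-\lambda)$ with $\lambda\in\spe(T_E)\cap[\frac13,\frac23]$. Second,
since $\|[P_\Omega,\chi_E]\|^2=\|T_E-T_E^2\|$, we have
\[
0.47<\frac{\sqrt2}3\le\|[P_\Omega,\chi_E]\|\le\frac12 .
\]

We have not determined the optimal constants in Theorem~\ref{t1}. By Lemma~\ref{flat}, the factor $2$
in~\eqref{main} cannot be lowered below $1$, and $\frac23$ cannot be lowered below $\frac12$. The bound
$\frac12(b-a)$ does hold for gaps centered at $\frac{a+b}2$, by~\eqref{main}, and for gaps of the
spectrum that end at $a$ or $b$, by Theorem~\ref{t2}. Does it hold for all gaps? Is the first assertion
of Theorem~\ref{t2} true for the essential spectrum? And does the middle third still meet the spectrum
of $T_E$ in dimensions above three?

\end{document}
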